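# Dominance-Based Complexity of Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many Pareto-dominance comparisons are needed to approximate, within Hausdorff distance ε, the Pareto set of d objectives in dimension N ≥ 2. For sphere functions, the known lower bound has order Nd log(1/ε). We show that, for ε below an explicit threshold, the complexity is Θ(Nd log(1/ε) + Φ(N,d)) with absolute constants. Here Φ is an explicit binomial coefficient, exponential in d when d ≤ N.

We then treat convex quadratics with bounded condition number and optima near the centre of the domain, for fixed N and d. The complexity is logarithmic in 1/ε if and only if d ≤ 3, and it is Θ(ε^{−(N−1)/2}) for d ≥ N+2. In between, we determine the exponent up to an additive 1/2. Only comparisons are counted, not internal computations.

**Categories and Subject Descriptors:** G.1.6 [Optimization]: Global Optimization

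**General Terms:** Theory

## 1. INTRODUCTION

Many multiobjective algorithms select points by Pareto dominance. Over very wide families of fitness functions, their complexity is exponential in the number of objectives [14]. For d ≤ N sphere functions, Teytaud [15] obtained a much milder rate. His branching-factor argument shows that Ω(Nd log(1/ε)) dominance comparisons are necessary for convergence to the whole Pareto set. He reaches this rate with an algorithm that compares points *on each objective separately*. The complexity under dominance alone was thus left undetermined. The quadratic case is listed in [15] as further work.

Mono-objective comparison complexity has been studied extensively [6, 8, 11, 12], and the shape of bi-objective quadratic Pareto sets is described in [16]. We know of no sharper bounds for the problem of [15]. For sphere functions, the closest work is geometric:

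- [4] reconstructs polytopes from exact probes, at a cost governed by their vertices and facets. We borrow from it the strategy of verifying conjectured facets.
- [7] learns rational polytopes from membership queries, given an interior point.
- [2] approximates a polytope within a constant fraction of its diameter, using an optimization oracle.

Our polytopes have real vertices and may be arbitrarily flat. For quadratics, the Pareto sets need not be convex.

This paper raises the lower bound of [15] and proves upper bounds that use dominance only (Table 1). The lower bounds rest on one phenomenon: an objective can change the Pareto set while affecting almost no comparison. Counting branches does not detect this.

| Objectives | Lower bound | Upper bound |
|---|---|---|
| Spheres | $Nd\log\frac1\varepsilon+\Phi(N,d)$ | same |
| Quadratics, $d\le3$ | $\log\frac1\varepsilon$ | same |
| Quadratics, $4\le d\le N+1$ | $\varepsilon^{-\max\{(d-3)/3,\,(d-4)/2\}}$ | $\varepsilon^{-(d-3)/2}$ |
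| Quadratics, $d\ge N+2$ | $\varepsilon^{-(N-1)/2}$ | same |

**Table 1:** Number of dominance comparisons for the families of Section 2, with $N\ge2$ and failure probability $1/3$. The first row holds within absolute constants when $\varepsilon\le\min\{1/N,(4d)^{-4\min(N,d)}\}$. The other rows hold as $\varepsilon\to0$, within constants depending on $N$, $d$ and the condition bound $\kappa>1$.

In this table,
$$\Phi(N,d)=\max_{0\le j\le\min(N,d)/2}\binom{d-j}{j}.$$
The sum $\sum_j\binom{d-j}{j}$ is a Fibonacci number, so $\Phi(N,d)=\big(\frac{1+\sqrt5}2\big)^{d-O(\log d)}$ when $d\le N$. For fixed $N$, $\Phi(N,d)=\Theta(d^{\lfloor N/2\rfloor})$.

Section 2 defines the model. Section 3 gives two general lower bounds, which Section 4 applies to spheres and quadratics. Section 5 proves the upper bounds, and Section 6 discusses what remains open.

## 2. DOMINANCE-BASED ALGORITHMS

The domain $D$ is a unit cube in $\mathbb R^N$, with $N\ge2$, and $|\cdot|$ is the Euclidean norm. An instance is a list $f=(f_1,\dots,f_d)$ of objectives to be minimized. Repetitions are allowed, so shorter lists are instances too.

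A point $x$ *dominates* $x'$ if $f_i(x)\le f_i(x')$ for all $i$, with at least one strict inequality. The Pareto set $P(f)$ is the set of non-dominated points. As in [15, Theorem 2], a *comparison* of $x,x'\in D$ has three outcomes: $x$ dominates, $x'$ dominates, or neither does.

Let $n_{\varepsilon,\delta}$ be the least $n$ for which some randomized algorithm, making at most $n$ comparisons, outputs a set within Hausdorff distance $\varepsilon$ of $P(f)$ with probability at least $1-\delta$ on every instance. We consider two families.

**Sphere functions.** Here $D=[0,1]^N$ and $f_i(x)=|x-c_i|^2$ with $c_i\in D$. The Pareto set is the convex hull of the centres $c_i$.

**Quadratic functions.** Here we translate the domain to $D=[-\frac12,\frac12]^N$. Fix $\kappa>1$ and let $R=1/(20\kappa^2)$. The objectives belong to
$$\mathcal Q_\kappa=\{x\mapsto\tfrac12(x-c)^TA(x-c):\ I\preceq A\preceq\kappa I,\ |c|\le R\}.$$
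The bound on $c$ keeps line searches inside $D$.

For nonzero weights $w\ge0$, let $f_w=\sum w_if_i$ and $A_w=\sum w_iA_i$. The minimizer of $f_w$ is $x(w)=A_w^{-1}\sum w_iA_ic_i$. The weighted-sum characterization of Pareto optimality for strictly convex functions gives
$$P(f)=\Big\{x(w):w\ge0,\ \sum w_i=1\Big\}\subset B:=\{x:|x|\le\kappa R\}.\tag{1}$$
Every quadratic $g$ satisfies
$$g(x')-g(x)=(x'-x)\cdot\nabla g\big(\tfrac{x+x'}2\big).\tag{2}$$

Unspecified constants are absolute for spheres. For quadratics they depend only on $N,d,\kappa$.

## 3. COMPLEXITY LOWER BOUNDS

We first recall the branching-factor bound.

**Lemma 1** ([15, Theorem 2]). *If $M$ instances have Pareto sets at pairwise Hausdorff distance greater than $2\varepsilon$, then $n_{\varepsilon,\delta}\ge\log_3((1-\delta)M)$.*

Indeed, each random seed allows at most $3^n$ outputs, and each output is correct for at most one of these instances.

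The second tool is the standard argument for unstructured search. Its bound is linear in $M$.

**Lemma 2 (hidden objective).** *Let $f$ be a list of at most $d-1$ objectives, called the base. Let $g_1,\dots,g_M$ be objectives such that:*

1. *appending any one $g_j$ to $f$ moves the Pareto set by more than $2\varepsilon$;*
2. *for each comparison, at most two of the $g_j$ change its outcome when appended to $f$.*

*Then $n_{\varepsilon,\delta}\ge M/6$ for $\delta\le1/3$.*

**Proof:** Fix the seed and run an algorithm with $n$ comparisons on $f$. The run on $(f,g_j)$ is identical, except for at most $2n$ indices $j$. Averaging over seeds, there is a $j$ for which the two runs differ with probability at most $2n/M$. When they coincide, their output is wrong for at least one of the two instances. Hence $1\le2\delta+2n/M$. □

## 4. RESULTS IN MULTIOBJECTIVE OPTIMIZATION

Section 4.1 gives a packing estimate that does not require $d\le N$. Sections 4.2 and 4.3 construct hidden objectives, and Section 4.4 applies the bounds to evolution strategies.

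### 4.1 Packing numbers

**Lemma 3.** *If $\varepsilon\le(4d)^{-4}$, there are at least $\varepsilon^{-(N-1)d/4}$ sphere instances whose Pareto sets are at pairwise distance at least $4\varepsilon$.*

**Proof:** By comparing volumes, a maximal $2\sqrt\varepsilon$-separated subset of an $(N-1)$-dimensional ball of radius $1/2$ has
$$M\ge(4\sqrt\varepsilon)^{-(N-1)}\ge d\,\varepsilon^{-(N-1)/4}$$
points. Lift them to a hemisphere of the sphere inscribed in $D$. This does not decrease distances.

If $u$ is the outer unit normal at a lifted point $c$, every other lifted point $c'$ satisfies $u\cdot(c-c')=|c-c'|^2\ge4\varepsilon$. Distinct $d$-subsets therefore have convex hulls at distance at least $4\varepsilon$. There are $\binom Md\ge(M/d)^d$ such subsets. □

### 4.2 Lower bound on the number of comparisons: spheres

**Theorem 1.** *Consider sphere functions and $\delta\le1/3$.*

*(a) If $\varepsilon\le(4d)^{-4\min(N,d)}$, then*
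$$n_{\varepsilon,\delta}\ge\max\Big\{\frac{Nd}{16}\log_3\frac1\varepsilon,\ \frac{\Phi(N,d)}{12}\Big\}.$$

*(b) If $3\le d\le N$ and $\varepsilon<1/24$, then $n_{\varepsilon,\delta}\ge e^{d/32}/6$.*

**Proof:** Lemmas 1 and 3 give the first term in (a). The other two bounds use the following criterion.

*Criterion.* Let $Q$ be the convex hull of at most $d-1$ base centres. Suppose that $M$ candidate centres in $D$ are farther than $2\varepsilon$ from $Q$, and that the midpoint of any two candidates lies in $Q$. Then $n_{\varepsilon,\delta}\ge M/6$.

To prove this, fix $x,x'$ and consider the affine function $\ell(c)=|x'-c|^2-|x-c|^2$. The outcome is determined by two facts: whether some centre has $\ell>0$, and whether some centre has $\ell<0$. A candidate $c$ changes the first fact only if $\ell\le0$ on $Q$ and $\ell(c)>0$. By the midpoint property, at most one candidate does so. The same holds for the second fact, so Lemma 2 applies.

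*Second term in (a).* Since $n_{\varepsilon,\delta}\ge1$, we may assume $\Phi(N,d)>2$. Pascal's rule gives $\Phi(N,d)\le2\Phi(N,d-1)$. Write $\Phi(N,d-1)=\binom{d-1-j}j\ge2$ and $k=2j$, so that $2\le k\le\min(N,d-2)$.

Work in the first $k$ coordinates, setting the others to zero. The base centres are
$$c_i=\big(i/d,(i/d)^2,\dots,(i/d)^k\big),\qquad1\le i\le d-1.$$
Their hull $Q$ is a cyclic polytope. Affine functions of $c_i$ are polynomials of degree at most $k$ in $i$. Each facet $F$ therefore has exactly $k$ vertices, and is defined by an affine function $p_F\ge0$ with
$$p_F(c_i)=\pm\prod_{l:\,c_l\in F}(i-l).$$
At the other vertices, $1\le p_F\le d^k$. Expanding the product gives $|\nabla p_F|\le(2d)^k$.

Every union of $j$ disjoint pairs of consecutive indices gives a product that is nonnegative on the integers, and hence a facet. So there are at least $\binom{d-1-j}j$ facets.

Let $b_F$ be the mean of the vertices of $F$, and $o$ the mean of all vertices. With $\gamma=1/(2kd^k)$, take the candidates
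$$c_F=b_F+\gamma(b_F-o).$$
They lie in $D$, because the coordinates of $b_F$ lie in $[d^{-k},1-1/d]$.

Let $F\ne F'$, and let $G$ be any facet. At least one of $F,F'$ has a vertex outside $G$, so
$$p_G\big(\tfrac{c_F+c_{F'}}2\big)\ge\tfrac1{2k}-\gamma d^k=0.$$
Thus the midpoint lies in $Q$. Finally, $p_F(c_F)=-\gamma p_F(o)\le-\gamma/d$, so
$$\operatorname{dist}(c_F,Q)\ge\frac{\gamma}{d(2d)^k}\ge2(2d)^{-2k-1}>2\varepsilon.$$
The criterion gives $n_{\varepsilon,\delta}\ge\Phi(N,d-1)/6\ge\Phi(N,d)/12$.

*Part (b).* Let $k$ be the largest power of two with $2k+1\le d$, so $k\ge d/4$. Let $H_1,\dots,H_k$ be the rows of a Hadamard matrix of order $k$, padded with zeros. With $o$ the centre of $D$, take the base centres $o\pm H_i/4$.

Greedy selection and Hoeffding's inequality give at least $e^{k/8}$ words $s\in\{\pm1\}^k$ at pairwise Hamming distance at least $k/4$. Take the candidates
$$c_s=o+\frac1{3k}\sum_is_iH_i\in D.$$
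The midpoint of two candidates is $o$ plus at most $3k/4$ vectors $\pm H_i/4$, each with weight $4/(3k)$. It therefore lies in $Q$.

The unit vector $u=\frac1k\sum s_iH_i$ satisfies $u\cdot(c_s-o)=1/3$, whereas $u\cdot(x-o)\le1/4$ on $Q$. Hence $\operatorname{dist}(c_s,Q)\ge1/12$, and the criterion applies. □

### 4.3 Lower bound on the number of comparisons: quadratics

For spheres, each facet provided one hiding place. For quadratics, a single curved face can provide a number of hiding places that grows as $\varepsilon\to0$.

**Theorem 2.** *Consider objectives in $\mathcal Q_\kappa$ with $\kappa>1$, and $\delta\le1/3$. As $\varepsilon\to0$, we have $n_{\varepsilon,\delta}=\Omega(\log(1/\varepsilon))$ for every $d$, and*
$$n_{\varepsilon,\delta}=\begin{cases}\Omega\big(\varepsilon^{-\max\{(d-3)/3,\,(d-4)/2\}}\big)&\text{if }4\le d\le N+1,\\ \Omega\big(\varepsilon^{-(N-1)/2}\big)&\text{if }d\ge N+2.\end{cases}$$

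**Proof:** The logarithmic bound follows from Lemma 1, using a single sphere function with a variable centre. For the other bounds, let $\rho\in(0,1)$ and distinguish three cases:

- (A) $d\ge N+2$: put $k=N-1$ and $\alpha=1$.
- (B) $5\le d\le N+1$: put $k=d-4$ and $\alpha=1$.
- (C) $4\le d\le N+1$: put $k=d-3$ and $\alpha=\rho$.

We construct $\Omega(\rho^{-k})$ hidden objectives, each of which moves the Pareto set by $\Omega(\alpha\rho^2)$. All constants are independent of $\rho$ and $\alpha$.

Write $x=(y,z,u)\in\mathbb R^k\times\mathbb R\times\mathbb R^{N-k-1}$, where $u$ is absent in case (A). Put $Z=1+\alpha z$, which lies in $[\frac12,\frac32]$ on $D$. To a quadratic polynomial $\psi$ associate the objective
$$f_\psi=\tfrac12|x|^2-\psi.$$
If the coefficients of $\psi$ are small enough, then $\sqrt\kappa f_\psi\in\mathcal Q_\kappa$ up to an additive constant. This normalization affects neither comparisons nor Pareto sets.

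*Step 1: the base.* Fix a small $b>0$ and a small simplex $\Delta\subset\mathbb R^k$ with $0$ in its interior. Let $\psi_a=Z\,a\cdot y$. The base objectives correspond to:

- $\psi_a$, for the $k+1$ vertices $a$ of $\Delta$;
- $-bz$;
- $-b|u|^2/2$, in case (B) only.

There are at most $d-1$ of them. Define
$$L=Z\partial_z-\alpha\,y\cdot\nabla_y,\qquad G=L(\tfrac12|x|^2)=Zz-\alpha|y|^2.$$
We have $L\psi_a=0$, so every base polynomial satisfies $L\psi\le0$ on $D$. By (1), a Pareto point of the base satisfies $x=\nabla\varphi(x)$ for some convex combination $\varphi$ of these polynomials. There $G(x)=L\varphi(x)$. Hence the base Pareto set lies in $\{G\le0\}$.

At any given point of $D$, every polynomial $\varphi$ satisfies
$$\nabla_{y,z}\varphi=\nabla_{y,z}\psi_a+(0,L\varphi/Z),\tag{3}$$
where $a$ is the value of $\nabla_y\varphi/Z$ at that point. Consequently, there is a constant $r>0$ with the following property.

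> (∗) Let $\varphi=\varphi_0(y,z)-\nu|u|^2/2$, with $0\le\nu\le r$ in case (B) and $\nu=0$ otherwise. If $m\in D$, $|\nabla\varphi_0(m)|\le r$ and $L\varphi(m)\le0$, then $\nabla f_\varphi(m)$ is a convex combination of the base gradients at $m$.

Indeed, give weight $t_1=-L\varphi/(bZ)$ to $-bz$, and weight $t_2=\nu/b$ to $-b|u|^2/2$. Give the remaining weight to $\psi_{a/(1-t_1-t_2)}$. For small $r$, we have $t_1+t_2\le1/2$ and $a/(1-t_1-t_2)\in\Delta$.

*Step 2: the hidden objectives.* Let $\zeta(y)$ be the nonnegative root of $G(y,\cdot)$, so that $\zeta(y)\le|y|^2$. Fix $\theta_0\in(0,\frac12]$ such that $\Delta$ contains the ball of radius $4\theta_0$ about $0$. For $\theta\in\mathbb R^k$ with $|\theta|\le\theta_0$, put $Z_\theta=1+\alpha\zeta(\theta)$ and
$$\chi_\theta=\tfrac12|y|^2-2\theta\cdot y+|\theta|^2\Big(\frac{Z^2}{2Z_\theta^2}-\frac{2Z}{Z_\theta}\Big)+\rho^2Z.$$
Since $LZ=\alpha Z$ and $Ly=-\alpha y$,
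$$L\chi_\theta=\alpha\Big[\rho^2Z-|y-\theta|^2+\frac{\alpha^2|\theta|^2}{Z_\theta^2}\big(z-\zeta(\theta)\big)^2\Big].\tag{4}$$
Fix a sufficiently small constant $s\in(0,\frac12]$. Let $\psi^\theta=s\chi_\theta$ in cases (A) and (C), and $\psi^\theta=s\chi_\theta-s|u|^2/2$ in case (B). The hidden objective is $g_\theta=f_{\psi^\theta}$.

*Step 3: $g_\theta$ is invisible away from $\theta$.* Let $m=(y,z,u)\in D$ with $|y-\theta|\ge2\rho$. We claim that $\nabla g_\theta(m)$ is a nonnegative combination of the base gradients at $m$.

In case (C), the bracket in (4) is at most $\frac32\rho^2-4\rho^2+\frac14\rho^2<0$. For small $s$, property (∗) therefore applies to $\psi^\theta$.

In cases (A) and (B), the function $\zeta(y)=(\sqrt{1+4|y|^2}-1)/2$ is 1-Lipschitz. Since $z\ge-1/2$,
$$|G|=|z-\zeta(y)|\,(1+z+\zeta(y))\ge(z-\zeta(y))^2.$$
Thus $(z-\zeta(\theta))^2\le2|G|+2|y-\theta|^2$, and (4) gives
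$$L\chi_\theta\le\tfrac32\rho^2-\tfrac12|y-\theta|^2+\tfrac12|G|\le|G|.$$
Choose $\sigma\in\{s,-s\}$ with $\sigma G(m)=-s|G(m)|$, and put
$$\varphi=\frac{\psi^\theta+\sigma|x|^2/2}{1+\sigma}.$$
Then $g_\theta=(1+\sigma)f_\varphi$ and $L\varphi(m)\le0$. The coefficients of $\varphi$ are $O(s)$. In case (B), its parameter $\nu=(s-\sigma)/(1+\sigma)$ is nonnegative. So (∗) applies for small $s$, which proves the claim.

Now compare two points with midpoint $m$. By (2) and the claim, if $g_\theta$ strictly prefers one of them, then so does some base objective. Appending $g_\theta$ therefore leaves the outcome unchanged.

*Step 4: $g_\theta$ moves the Pareto set.* Let $x^*=(\theta,\zeta(\theta)+s\alpha\rho^2/4,0)\in D$. From $G(\theta,z)=(z-\zeta(\theta))(1+\alpha z+\alpha\zeta(\theta))$ and (4),
$$\tfrac14s\alpha\rho^2\le G(x^*)\le\tfrac12s\alpha\rho^2,\qquad L\psi^\theta(x^*)\ge s\alpha\rho^2.$$
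Hence $t=G(x^*)/L\psi^\theta(x^*)$ lies in $(0,\frac12]$.

At $x^*$, the polynomial $\varphi=\frac12|x|^2-t\psi^\theta$ satisfies $L\varphi=0$ and $\nabla_u\varphi=0$. By (3), its gradient there equals that of $\psi_a$, with $a=(1+ts)\theta/Z$. Since $a'=a/(1-t)$ lies in $\Delta$, the point $x^*$ minimizes $tg_\theta+(1-t)f_{\psi_{a'}}$, which is a convex combination of the objectives.

So $x^*$ is Pareto optimal once $g_\theta$ is appended. Since $G$ is Lipschitz on $D$, uniformly in $\alpha$, the distance from $x^*$ to the base Pareto set is at least $c\alpha\rho^2$ for a constant $c>0$.

*Conclusion.* Choose $\rho$ so that $c\alpha\rho^2=3\varepsilon$. Take $\Omega(\rho^{-k})$ values of $\theta$ at pairwise distance at least $4\rho$. By Step 3, each comparison is affected by at most one of them. Lemma 2 gives $\Omega(\varepsilon^{-k/2})$ in cases (A) and (B), and $\Omega(\varepsilon^{-k/3})$ in case (C). □

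### 4.4 Lower bound on the number of function evaluations

Consider a $(\mu,\lambda)$- or $(\mu+\lambda)$-ES whose selection sees only dominance between the current points. One iteration can be simulated by $(\mu+\lambda)^2$ comparisons, so the strategy needs at least $n_{\varepsilon,\delta}/(\mu+\lambda)^2$ iterations. Even with an unlimited archive, a dominance-based algorithm must evaluate at least $\sqrt{n_{\varepsilon,\delta}}$ points. By Theorem 1(b), this is exponential in $d\le N$ already for spheres at constant precision.

## 5. UPPER BOUNDS ON THE DOMINANCE-BASED COMPLEXITY

Both algorithms below try to certify that the objectives found so far account for the whole Pareto set. Each failure reveals a new objective, so there are fewer than $d$ failures.

A *test of $a$ against $t$* returns one true statement among "$a\le t$" and "$a\ge t$". Repeated tests locate $a$ by bisection.

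### 5.1 Sphere functions

**Proposition 1.** *For sphere functions and all $\varepsilon,\delta\in(0,1)$,*
$$n_{\varepsilon,\delta}\le2\Phi(N,d)+O\Big(Nd\log\frac{2Nd}{\varepsilon\delta}\Big).$$

Together with Theorem 1(a), this gives the first row of Table 1.

Let $h(u)=\max_iu\cdot c_i$. For $u\ne0$, one comparison suffices to test $h(u)$ against $t$. If the hyperplane $u\cdot x=t$ misses the interior of $D$, a valid answer is known in advance. Otherwise, choose an interior point $m$ on it. For small $s>0$,
$$f_i(m+su)-f_i(m-su)=4s(t-u\cdot c_i).$$
So $h(u)\le t$ if $m-su$ dominates $m+su$, and $h(u)\ge t$ otherwise.

To find a centre, we take finite differences at a randomly perturbed point, an idea used in [9].

**Lemma 4.** *Let $|u|=1$ and $\eta,\beta\in(0,1)$. There is a procedure $\mathrm{Centre}(u)$ using $O(N\log\frac{2Nd}{\eta\beta})$ comparisons that, with probability at least $1-\beta$, returns a point $q$ such that, for some $i$,*
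$$|q-c_i|\le\eta\quad\text{and}\quad u\cdot c_i\ge h(u)-\eta.$$

**Proof:** Put $b=\eta/(4N)$ and $s=b\beta/d^2$. Draw $v$ uniformly from $u+[-b,b]^N$. For $c_i\ne c_j$, condition on all coordinates of $v$ except one in which $c_i-c_j$ has largest absolute value. This shows that
$$\Pr\big[|v\cdot(c_i-c_j)|\le s\|c_i-c_j\|_\infty\big]\le s/b.$$
With probability at least $1-\beta$, none of these events occurs. Then a centre $c_i$ maximizing $v\cdot c_i$ also maximizes $(v+se_l)\cdot c_i$ for every coordinate vector $e_l$. Its $l$-th coordinate is therefore $(h(v+se_l)-h(v))/s$.

Compute these $N+1$ values of $h$ within $s\eta/(2N)$ by bisection. This gives $q$. Finally, $u\cdot c_i\ge h(u)-bN\ge h(u)-\eta$. □

Two difficulties remain. The Pareto set may be nearly flat, which Phase 1 below handles by projection. Also, a new centre could destroy facets that have already been verified, forcing us to pay for them again. Phase 2 prevents this by pulling each new point slightly inwards and then increasing the tolerance.

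> **Algorithm 1.** Put $\sigma=\varepsilon/(4\sqrt N)$, $\rho=\sigma/(2d)$, $\gamma=\sigma/(4d)$, $\eta=\gamma\rho$ and $\beta=\delta/d$. Start a list with $q_1=\mathrm{Centre}(e_1)$.
>
> **Phase 1.**
> 1. Let $o$ be the mean of the list. Let $V$ be spanned by the eigenvectors of $\sum_j(q_j-o)(q_j-o)^T$ with eigenvalue greater than $\sigma^2$.
> 2. For each vector $u$ in an orthonormal basis of $V^\perp$, and for its opposite, test $h(u)-u\cdot o$ against $2\sigma$.
> 3. At the first answer "≥", append $\mathrm{Centre}(u)$ and return to step 1. If there is none, go to Phase 2.
>
> **Phase 2.** If $V=\{0\}$, output $\{o\}$. Otherwise let $\pi(x)$ be the orthogonal projection of $x-o$ on $V$. Put $Q=\operatorname{conv}\{\pi(q_j)\}$ and $t=1+3\gamma$.
>
> While $Q$ has an unmarked facet inequality $a\cdot y\le1$, with $a\in V$, test $h(a)-a\cdot o$ against $t$:
> - On "≤", mark this inequality.
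> - On "≥", compute $q=\mathrm{Centre}(a/|a|)$. Replace $Q$ by its convex hull with $\pi(q)/(t+\gamma)$, and then increase $t$ by $4\gamma$.
>
> Output $o+Q$.

**Proof of Proposition 1:** Assume that the calls to Centre succeed, and call a centre *known* once it has been approximated. We show that each call finds a new centre. There are then at most $d$ calls, so the assumption holds with probability at least $1-\delta$. On other runs, the algorithm is stopped when it reaches its budget.

*Phase 1.* For a unit vector $u\in V^\perp$, known centres satisfy $u\cdot(c-o)\le\sigma+\eta$. A centre found after an answer "≥" satisfies $u\cdot(c-o)\ge2\sigma-\eta>\sigma+\eta$, so it is new. Step 2 thus makes at most $2Nd$ tests in total. At the end, $P(f)$ lies within $2\sigma\sqrt N$ of $o+V$.

For a unit vector $u\in V$, the numbers $u\cdot(q_j-o)$ sum to zero, and their squares sum to more than $\sigma^2$. Their positive parts sum to at least $\sigma/2$, so the largest is at least $\rho$. Hence $Q$ contains the ball of radius $\rho$ about $0$ in $V$. In particular, every facet vector satisfies $|a|\eta\le\gamma$.

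*Phase 2 finds new centres.* We maintain the invariant
$$\pi(c)\in(t-2\gamma)Q\quad\text{for every known centre }c.$$
It holds initially, because $\gamma Q$ contains the ball of radius $\eta$. A centre found after "≥" satisfies $a\cdot\pi(c)\ge t-\gamma$, so it is new. After $Q$ is enlarged, $\pi(c)\in(t+\gamma)Q+\gamma Q$. Increasing $t$ by $4\gamma$ restores the invariant. In particular, $t\le1+4d\gamma$ throughout.

*Marked facets survive.* If $a'$ is marked, then $a'\cdot\pi(c)\le t$ for all centres, since $t$ never decreases. Each later point $q$ therefore satisfies $a'\cdot\pi(q)\le t+\gamma$. So the inserted point obeys $a'\cdot y\le1$, and this inequality still defines a facet.

The number of answers "≤" in Phase 2 is thus at most the number of facets of the final $Q$. By the upper bound theorem [10], a $k$-dimensional polytope with $n$ vertices has at most
$$\binom{n-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{n-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}$$
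facets. For $n\le d$ and $k\le N$, this is at most $2\Phi(N,d)$. With Lemma 4, this gives the stated budget.

*Precision.* At termination, $\pi(P(f))\subset tQ$, and $|\pi(x)|\le2\sqrt N$ on $P(f)$. Every Pareto point is therefore within $2\sigma\sqrt N+8d\gamma\sqrt N=\varepsilon$ of $o+Q$.

Conversely, the $\eta$-neighbourhood of $\pi(P(f))$ is convex and contains every $\pi(q)$. It therefore contains $0$, and hence $Q$. So every output point is within $\eta+2\sigma\sqrt N\le\varepsilon$ of $P(f)$. These estimates also cover $V=Q=\{0\}$. □

### 5.2 Quadratic functions

**Proposition 2.** *Let $k=\max\{0,\min(N-1,d-3)\}$ and $\varepsilon\in(0,\frac12)$. For objectives in $\mathcal Q_\kappa$, a deterministic algorithm approximates the Pareto set within Hausdorff distance $\varepsilon$ using $O(\log(1/\varepsilon)+\varepsilon^{-k/2})$ comparisons.*

Together with Theorem 2, this gives the remaining rows of Table 1.

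For $g\in\mathcal Q_\kappa$ with Hessian $A$, the function $t\mapsto g(m+tv)$ is minimized at
$$\tau_g(m,v)=-\frac{v\cdot\nabla g(m)}{v^TAv}.$$
Put $\tau=\min_i\tau_{f_i}$. By (2),
$$g(m+(t+s)v)-g(m+(t-s)v)=2s\,(v^TAv)\,(t-\tau_g(m,v)).$$
Comparing these two points, for small $s>0$, thus tests $\tau(m,v)$ against $t$.

We only use the region $W=\{|m|\le2\kappa R,\ \frac12\le|v|\le2\}$. There the functions $\tau_g$ are uniformly Lipschitz, and $|\tau_g|\,|v|\le3\kappa^2R$. Bisection therefore only involves midpoints of norm at most $5\kappa^2R=1/4$, which are interior to $D$.

Call $g$ and $g'$ *$\eta$-close* if $|\tau_g-\tau_{g'}|\le\eta$ for all $m\in B$ and $|v|=1$. Throughout, $0<\eta<1/2$.

**Lemma 5 (stability).** *If two lists in $\mathcal Q_\kappa$ are $\eta$-close term by term, their Pareto sets are within Hausdorff distance $\kappa\eta$.*

**Proof:** Call the lists $g$ and $g'$, and let $p\in P(g')$. For every unit vector $v$, some $i$ has $\tau_{g_i'}(p,v)\le0$, and hence $-v\cdot\nabla g_i(p)\le\kappa\eta$. By convex separation, some convex combination $g_w$ satisfies $|\nabla g_w(p)|\le\kappa\eta$. Its minimizer belongs to $P(g)$ and is within $\kappa\eta$ of $p$. The argument is symmetric in the two lists. □

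**Lemma 6 (learning one objective).** *Given $m_0\in B$ and $|v_0|=1$, one can find deterministically, with $O(\log(1/\eta))$ comparisons, a function $g\in\mathcal Q_\kappa$ that is $\eta$-close to some $f_j$ satisfying*
$$\tau_{f_j}(m_0,v_0)\le\tau(m_0,v_0)+\eta.$$

**Proof:** Let $a=c_1\eta$ and $\nu=c_2\eta^5$, for small constants $c_1,c_2$ chosen in this order. Take a cube of side $a$ in $W$ with a corner at $(m_0,v_0)$. Let $\Gamma$ be its regular grid with $4d^2+1$ values per coordinate. Measure $\tau$ within $\nu$ at every point of $\Gamma$.

Choose any $g\in\mathcal Q_\kappa$ for which $\tau_g$ is within $\nu$ of the measurements on at least $|\Gamma|/d$ points. Such a function exists, since one true objective attains the minimum defining $\tau$ that often.

Among the points fitted by $g$, there is a subset $\Gamma'$ of size at least $|\Gamma|/d^2$ on which a single $f_j$ attains the minimum. For small $c_1$, Lipschitz continuity gives the required inequality at $(m_0,v_0)$.

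Let $A$ be the Hessian of $g$. The function
$$S(m,v)=(\tau_g-\tau_{f_j})\,(v^TAv)\,(v^TA_jv)$$
is a polynomial of total degree at most 4, and it is $O(\nu)$ on $\Gamma'$. By the Schwartz–Zippel lemma [13], a nonzero polynomial of this degree vanishes on at most a fraction $4/(4d^2+1)<1/d^2$ of the grid. So the maximum absolute value on $\Gamma'$ is a norm on such polynomials.

Rescale the cube to the unit cube. There are then finitely many possibilities for $\Gamma'$, independently of $\eta$. By equivalence of norms, the rescaled coefficients of $S$ are $O(\nu)$. Thus, for $m\in B$ and $|v|=1$,
$$|\tau_g-\tau_{f_j}|\le|S|=O(\nu a^{-4}).$$
This is at most $\eta$ for small $c_2$. □

The next lemma plays the role of facet verification. For a list $g=(g_1,\dots,g_r)$, define
$$\mathcal N=\{(p,v):\ p\in P(g),\ |v|=1,\ v\cdot\nabla g_i(p)\le0\text{ for all }i\}.$$

We use the Yomdin–Gromov lemma in the following form; see [3]. *A semialgebraic set $X\subset[-1,1]^n$ of dimension at most $k$ is covered by the images of at most $C$ maps $(0,1)^k\to X$ of class $C^2$, with derivatives of order at most two bounded by $C$. The constant $C$ depends only on $n$ and on the number and degrees of the polynomials defining $X$.* For $k=0$, this bounds the cardinality of $X$.

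**Lemma 7 (certificate).** *For every list $g$ of $r$ members of $\mathcal Q_\kappa$, with $1\le r\le d-1$, there is a set $T\subset\mathcal N$ of size $O(\eta^{-k/2})$ with the following property. If a convex combination $F$ of members of $\mathcal Q_\kappa$ satisfies*
$$v\cdot\nabla F(p)\le3\kappa\eta\quad\text{for all }(p,v)\in T,$$
*then its minimizer is within $O(\eta)$ of $P(g)$.*

**Proof:** Put $z(p,v)=(v,vp^T)\in[-1,1]^{N+N^2}$. Then $v\cdot\nabla F(p)=\ell(z(p,v))$ for a linear form $\ell$ of bounded norm. We first choose $T$ so that the hypothesis implies
$$v\cdot\nabla F(p)\le C\eta\quad\text{on all of }\mathcal N.\tag{5}$$

*Two-sided constraints.* Let $\mathcal N_0\subset\mathcal N$ be the compact set on which all the $v\cdot\nabla g_i(p)$ vanish. It is invariant under $v\mapsto-v$.

Among the vectors of $z(\mathcal N_0)$, choose a basis $z(p_l,v_l)$ of their span with maximal volume (a barycentric spanner [1]). By Cramer's rule, every vector of $z(\mathcal N_0)$ has coordinates in $[-1,1]$ in this basis. Putting the $O(1)$ pairs $(p_l,\pm v_l)$ into $T$ gives (5) on $\mathcal N_0$.

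*One-sided constraints.* Let $\Pi$ be the set of points $p$ occurring in $\mathcal N\setminus\mathcal N_0$. Take such a pair $(p,v)$, and write $p=x(w)$ for the list $g$.

We have $\sum w_i\,v\cdot\nabla g_i(p)=0$. All the numbers $v\cdot\nabla g_i(p)$ are nonpositive and one is negative, so some $w_i$ is zero. Thus $\Pi$ lies in the image of the boundary of the weight simplex, and $\dim\Pi\le r-2\le d-3$.

Moreover, $v\cdot\nabla g_i(p-tv)<0$ for all $i$ and all $t>0$. Hence $p-tv\notin P(g)$, and $p$ is a boundary point of $P(g)$ in $\mathbb R^N$. The boundary of a semialgebraic set has dimension at most $N-1$. Therefore $\dim\Pi\le k$.

For $p\in\Pi$, consider the polytope
$$K(p)=\{v:\ \|v\|_\infty\le1,\ v\cdot\nabla g_i(p)\le0\text{ for all }i\}.$$
Let $\mathcal N_1\subset\mathcal N$ consist of the pairs $(p,v/|v|)$, where $p\in\Pi$ and $v$ is a nonzero vertex of $K(p)$. Every unit vector of $K(p)$ is a nonnegative combination of these normalized vertices, with total weight at most $\sqrt N$. It therefore suffices to obtain (5) on $\mathcal N_1$.

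The set $\mathcal N_1$ has finite fibres over $\Pi$, so $\dim z(\mathcal N_1)\le k$. By quantifier elimination, the number and degrees of the polynomials defining $z(\mathcal N_1)$ are bounded in terms of $N$ and $d$. Apply the Yomdin–Gromov lemma to this set.

In each chart, take a grid of mesh at most $\sqrt\eta$ spanning $[\eta,1-\eta]^k$, with $O(\eta^{-k/2})$ points. Add the corresponding pairs to $T$. By the derivative bounds and multilinear interpolation, every point of $z(\mathcal N_1)$ is within $O(\eta)$ of a convex combination of points of $z(T)$. Since $\ell$ is linear and bounded, (5) follows.

*Locating the minimizer.* Let $p=x(w)$ minimize $F$ on the compact set $P(g)$, with $\sum w_i=1$. For each $i$, the curve $t\mapsto x(w+te_i)$, $t\ge0$, stays in $P(g)$. Its derivative at zero is $-A_w^{-1}\nabla g_i(p)$. By minimality, the vector $v=A_w^{-1}\nabla F(p)$ satisfies $v\cdot\nabla g_i(p)\le0$ for all $i$.

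If $v\ne0$, then $(p,v/|v|)\in\mathcal N$, and (5) gives
$$|v|\le\frac{v^TA_wv}{|v|}=\frac{v\cdot\nabla F(p)}{|v|}\le C\eta.$$
In all cases $|\nabla F(p)|\le\kappa C\eta$. Since the Hessian of $F$ is at least $I$, its minimizer is within $\kappa C\eta$ of $p$. □

> **Algorithm 2.** Let $\eta$ be a small constant multiple of $\varepsilon$. Start a list $g$ with one function obtained from Lemma 6.
>
> While $g$ has fewer than $d$ members:
> 1. Construct $T$ by Lemma 7, and test $\tau(p,v)$ against $-3\eta$ for each $(p,v)\in T$.
> 2. If all answers are "≥", leave the loop.
> 3. Otherwise, apply Lemma 6 at a pair with answer "≤", and append the result to $g$.
>
> Output $P(g)$.

**Proof of Proposition 2:** We claim that the members of $g$ are $\eta$-close to true objectives with distinct indices. At a pair of $T$, each $\tau_{g_i}$ is nonnegative, so every objective already matched has $\tau_{f_i}\ge-\eta$. The objective matched in step 3 has $\tau_{f_j}\le-2\eta$ at that pair, so its index is new. This proves the claim.

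There are fewer than $d$ iterations, and Lemmas 6 and 7 give the comparison bound. By Lemma 5, $P(g)$ is within $\kappa\eta$ of the Pareto set of the matched objectives. That set is contained in $P(f)$ by (1), and equals $P(f)$ if $g$ has $d$ members.

Otherwise, all the final tests returned "≥". Then $v\cdot\nabla f_i(p)\le3\kappa\eta$ on $T$ for every $i$, and so the same holds for every convex combination $f_w$. By Lemma 7 and (1), every point of $P(f)$ is within $O(\eta)$ of $P(g)$. In both cases the Hausdorff error is $O(\eta)$, which is at most $\varepsilon$ by the choice of $\eta$. □

**Remark:** If objectives can be compared separately, apply Lemma 6 to each of them alone. By Lemma 5, $O(\log(1/\varepsilon))$ comparisons then suffice for any fixed $d$. The packing numbers of these Pareto sets are therefore polynomial in $1/\varepsilon$, so Lemma 1 cannot give the polynomial bounds of Theorem 2.

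## 6. CONCLUSIONS AND DISCUSSION

For sphere functions, the rate $Nd\log(1/\varepsilon)$ of [15] can be reached with dominance alone, at an additive cost of order $\Phi(N,d)$. At high precision this cost is unavoidable.

For quadratics, even arbitrarily close to spheres, the logarithmic dependence on precision holds for up to three objectives and fails from four onwards. With four or more objectives, comparing them separately gives an exponential gain in the worst case.

Several questions remain:

- We have not determined the exact exponent for quadratics when $4\le d\le N+1$. For $d=4$ and $N\ge3$, it lies between $1/3$ and $1/2$.
- Algorithm 2 has large constants and assumes that the optima are near the centre of the domain. The best dependence on $N,d,\kappa$ is open, as is the case of Pareto sets meeting the boundary of $D$.
- Our lower bounds do not cover selection rules that use fitness values, such as crowding distance or hypervolume. The branching-factor bounds of [15] still apply to those rules.
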